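# Gaussian Equivalence for Multi-Head Self-Attention with Correlated Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Tokens in a sequence are correlated, but the known Gaussian equivalence theorems for randomly initialized softmax attention assume orthogonal inputs. We determine how much correlation the equivalence tolerates. Consider $n$ normalized tokens of effective dimension $d_{\rm eff}$ and heads of query–key width $d_K$. Whenever $d_{\rm eff}\min\{d_{\rm eff},d_K\}\gg n$, the output has the same asymptotic spectral law as a model built from the linear scores and colored Gaussian noise. This condition is sharp for polynomially growing widths. At proportional widths the threshold is $d_{\rm eff}\asymp\sqrt n$, whereas orthogonal inputs have $d_{\rm eff}=n$. For arbitrary tokens of bounded norm, with or without a causal mask, the equivalence holds conditionally on a low-rank part of the scores.

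## 1 Introduction

The singular values of a feature matrix govern what a linear readout can learn from it. For many nonlinear random features they can be computed by Gaussian equivalence, which exchanges the nonlinearity for a linear term and noise (Pennington and Worah, 2017; Péché, 2019). This paper concerns that principle for multi-head self-attention (Vaswani et al., 2017).

Hayase, Collins, and Karakida (2026) proved it for one attention matrix. Hayase and Karakida (2026, Theorem 3.1) extended it to a full layer, with value and output weights that may depend on the keys. Both theorems require the input Gram matrix $C=XX^\top/d$ to be the identity. The second paper lists general inputs as an open direction in its Section 6.2.

Orthogonality excludes repeated tokens, correlated neighbors, and contexts longer than the embedding dimension. It is also what makes the rows of the attention matrix independent given the keys, so that they can be replaced one at a time. For general $C$, both the rows and the columns are dependent.

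We prove Gaussian equivalence under the condition
$$d_{\rm eff}\min\{d_{\rm eff},d_K\}\gg n,\qquad d_{\rm eff}=(\operatorname{Tr}C)^2/\operatorname{Tr}C^2$$
(Theorem 3.1). The noise is no longer white. Its covariance involves all Hadamard powers of the input and key Gram matrices. The result contains the theorem of Hayase and Karakida. It also allows $d_K$ to be much smaller than $n$, and it needs only a Frobenius bound on the value and output projections. Clustered inputs with $d_{\rm eff}\min\{d_{\rm eff},d_K\}\asymp n$ violate the equivalence (Theorem 3.3). Beyond this threshold, a conditional form holds with no assumption on the spectrum of $C$ (Theorem 3.4).

As consequences, we obtain a fixed-point equation for the output spectrum and a formula for the error made by the white-noise model (Section 5).

### 1.1 Related Work

Our closest predecessor is Hayase and Karakida (2026). We adopt their conditioning on the keys, their treatment of the projections as a right multiplier, and their use of the Maurey–Pisier inequality. Nait Saada et al. (2025) study the spectral gap of attention, and Jerschow (2026) excludes outliers other than the leading singular value. Both assume orthogonal inputs. Liao et al. (2025) treat random inputs with fixed structured weights.

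For random features $f(WX)$, structured data are covered by Louart et al. (2018), Chouard (2023), and Fan et al. (2026). Hadamard powers are standard in that setting, where the feature vectors are independent in one of the two directions. Comparisons with a covariance-matched Gaussian matrix are also known for stationary functions of an i.i.d. field (Banna et al., 2015, 2026). Our inputs need not be stationary, and their correlations need not decay. Keeping a low-dimensional component out of the Gaussian replacement, as in Theorem 3.4, is an idea used for random features by Wen et al. (2025).

Our moment comparison draws on three known ideas. Flattenings of a coefficient tensor control the norm of a matrix chaos (Haagerup and Pisier, 1993; Bandeira et al., 2025). Small contractions make a Wiener chaos nearly Gaussian (Nualart and Peccati, 2005). A graph sum can be bounded by ordering it into a product of operators (Mingo and Speicher, 2012). We prove the comparison we need directly.

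## 2 Model and Assumptions

### 2.1 Multi-Head Self-Attention

The rows of $X\in\mathbb R^{n\times d}$ are the tokens. For heads $r=1,\dots,h$, put $Q_r=XW_r^Q$ and $K_r=XW_r^K$, both $n\times d_K$, and $V_r=XW_r^V\in\mathbb R^{n\times d_V}$. With $W^O\in\mathbb R^{hd_V\times d_O}$ and a rowwise softmax, define
$$S_r=\frac{Q_rK_r^\top}{\sqrt{d_K}},\qquad A_r=\operatorname{softmax}(\beta S_r),\qquad \operatorname{MHA}(X)=[A_1V_1,\dots,A_hV_h]W^O .$$
A matrix without its head index denotes the concatenation over heads, as in $A=[A_1,\dots,A_h]$. Then
$$\operatorname{MHA}(X)=\sqrt n\,AT,\qquad T=n^{-1/2}(V_1\oplus\dots\oplus V_h)W^O .$$
Let $J$ denote an all-ones matrix, $P^\perp=I_n-J/n$, and $P^\perp_\oplus=P^\perp\oplus\dots\oplus P^\perp$. The centered output $\operatorname{MHA}^\perp(X)=\sqrt nAP_\oplus^\perp T$ differs from $\operatorname{MHA}(X)$ by a matrix of rank at most one.

A *causal mask* restricts the softmax in row $i$ to the columns $j\le i$. Attention is unmasked unless we say otherwise.

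### 2.2 Assumptions

We let $n\to\infty$ with $h$ and $\beta>0$ fixed, on one probability space. The following hold throughout.

1. The input is deterministic, and $C=XX^\top/d$ has $C_{ii}\le1$. The dimension $d$ is arbitrary.
2. The query weights have jointly i.i.d. $\mathcal N(0,1/d)$ entries and are independent of the family of all other weights. Each $W_r^K$ has i.i.d. $\mathcal N(0,1/d)$ entries. The key, value, and output weights may depend on each other in any way, within or across heads.
3. $d_K/\log n\to\infty$, and $\|T\|_F^2=O(n)$ almost surely.

For Gaussian value and output weights of proportional widths, the bound on $T$ holds for every input, although $\|T\|$ may diverge. Statements about moments use the *bounded regime*
$$\|C\|=O(1),\qquad n=O(d_K),\qquad \|T\|=O(1)\ \text{a.s.}\tag{2.1}$$
The setting of Hayase and Karakida (2026) lies in (2.1), with $C=I_n$.

## 3 Gaussian Equivalence

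Write $\circ$ for the entrywise product and $B^{\circ k}$ for the entrywise power. Put
$$\Sigma_r=K_rK_r^\top/d_K,\qquad a_k=\beta^{2k}/k!.$$
Given the keys, the $S_r$ are independent centered Gaussian matrices with $\mathbb E[S_{r,ij}S_{r,i'j'}]=C_{ii'}\Sigma_{r,jj'}$. We call this covariance $C\otimes\Sigma_r$.

Let $W_{r,k}$ be independent $n\times n$ standard Gaussian matrices, independent of all weights. The Gaussian model of head $r$ is
$$Y_r^{\rm G}=\frac1{\sqrt n}\Big(\beta S_r+\sum_{k\ge2}\sqrt{a_k}\,(C^{\circ k})^{1/2}\,W_{r,k}\,(\Sigma_r^{\circ k})^{1/2}\Big).\tag{3.1}$$

For a matrix $Z$ with $n$ rows, let $\nu_Z$ be the empirical eigenvalue law of $ZZ^\top$, and let $m_q(Z)$ be its $q$th moment. We write $Z\simeq Z'$ if $\int\varphi\,d\nu_Z-\int\varphi\,d\nu_{Z'}\to0$ for every continuous $\varphi$ on $[0,\infty)$ that vanishes at infinity. In that case, if either sequence of laws converges weakly, the other has the same limit.

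**Theorem 3.1.** *Suppose that $C_{ii}=1$ for all $i$, and that $d_{\rm eff}=n^2/\operatorname{Tr}C^2$ satisfies*
$$\frac{d_{\rm eff}\min\{d_{\rm eff},d_K\}}{n}\longrightarrow\infty .\tag{3.2}$$
*Then, almost surely,*
$$\operatorname{MHA}(X)\simeq\operatorname{MHA}^\perp(X)\simeq Y^{\rm G}T,\tag{3.3}$$
*and the three sequences of spectral laws are tight. In the bounded regime, almost surely and for every fixed $q$,*
$$\big|m_q(\operatorname{MHA}^\perp(X))-m_q(Y^{\rm G}T)\big|\le n^{-1/2+o(1)},\tag{3.4}$$
$$\Big|\,\|\operatorname{MHA}(X)\|-n^{-1/2}\big\|\mathbf 1_n^\top[V_1,\dots,V_h]W^O\big\|\,\Big|\le n^{o(1)}.\tag{3.5}$$

For orthogonal inputs, (3.2) holds for every $d_K\gg\log n$. For $d_K\ge\sqrt n$ it reads $d_{\rm eff}\gg\sqrt n$. This covers, for example, the long-range correlations $C_{ij}=(1+|i-j|)^{-\alpha}$ with $\alpha>1/4$. For wide heads the noise can be simplified.

**Corollary 3.2 (Simpler noise).** *Assume $C_{ii}=1$, (3.2), and $d_K/(\sqrt n\log n)\to\infty$. Then (3.3) remains true after either of the following changes to (3.1).*

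*(i) Replace $\Sigma_r^{\circ k}$ by $C^{\circ k}$.*

*(ii) If $\sum_{i\ne j}C_{ij}^4=o(n)$, replace the whole sum over $k\ge2$ by $(e^{\beta^2}-1-\beta^2)^{1/2}W_r$, with independent standard Gaussian $W_r$.*

*In the bounded regime, these changes alter each moment by $o(1)$ almost surely.*

For $C=I_n$, model (ii) is the sample covariance model of Hayase and Karakida (2026), whose limit is their compound free Poisson law. Thus (3.3)–(3.5) and Corollary 3.2 contain their Theorem 3.1.

The divergence in (3.2) cannot be weakened to a lower bound of order one.

**Theorem 3.3 (Sharpness).** *Let $h=1$ and $\beta>0$. Suppose that either*

*(a) $d_K/\sqrt n\to\infty$, or*

*(b) $n^\alpha\le d_K=O(\sqrt n)$ for some $\alpha>0$.*

*Then there are inputs with $C_{ii}=1$ and $d_{\rm eff}\min\{d_{\rm eff},d_K\}\asymp n$, value and output weights with $\|T\|\le1$, and a compactly supported continuous $\varphi$, such that*
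$$\liminf_{n\to\infty}\ \mathbb E\Big[\int\varphi\,d\nu_{Y^{\rm G}T}-\int\varphi\,d\nu_{\operatorname{MHA}(X)}\Big]>0 .$$
*In case (a), $d_{\rm eff}/\sqrt n$ can be made to converge to an arbitrarily large constant. If $d_K\asymp n$, one can take $T=I_n$, so the attention matrix itself violates the equivalence.*

For the remaining inputs, we keep the large eigendirections inside the softmax. Choose deterministic cutoffs $\Lambda,\Lambda'\ge1$ and the spectral projections $\Pi=\mathbf 1(C\le\Lambda)$ and $\Pi_r=\mathbf 1(\Sigma_r\le\Lambda')$. Put
$$C'=C\Pi,\quad \Sigma'_r=\Sigma_r\Pi_r,\quad S'_r=\Pi S_r\Pi_r,\quad M_r=S_r-S'_r,\quad v_{r,ij}=C'_{ii}\Sigma'_{r,jj}.$$
Using the same mask as in $A_r$, define
$$\bar A_r=\operatorname{softmax}\big(\beta M_r+\tfrac12\beta^2v_r\big),\qquad \Xi_r=\beta S'_r+\sum_{k\ge2}\sqrt{a_k}\,(C'^{\circ k})^{1/2}W_{r,k}(\Sigma_r'^{\circ k})^{1/2}.$$

**Theorem 3.4 (Arbitrary inputs).** *Let $C$ be any input Gram matrix with $C_{ii}\le1$, and let the attention be unmasked or causal. If $\Lambda\Lambda'=o(n)$, then in probability*
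$$\operatorname{MHA}(X)\simeq\sqrt n\,\big(\bar A\circ(J+\Xi)\big)T .$$

For instance, $\Lambda=\Lambda'=\sqrt n/\log n$ leaves a matrix $M_r$ of rank $O(\sqrt n\log n)$ inside the softmax.

Section 4 proves Theorem 3.4 and (3.3) along the steps of Table 1. Appendix A proves (3.4), (3.5), and Corollary 3.2. Appendix B proves Theorem 3.3.

**Table 1.** The models compared in Section 4. Here $w=n\bar A$, and $\mathcal E$ is defined in Section 4.2. Only the last two steps use (3.2).

| Model | Transformation | Control used |
|---|---|---|
| $\sqrt nA$ | Softmax attention | Starting point |
| $w\circ\mathcal E/\sqrt n$ | Remove the row normalizers | Conditional variance of order $\Lambda'/n$ |
| $w\circ(J+\Xi)/\sqrt n$ | Gaussian entries with the same mean and covariance | Diagram expansion, with error $\sqrt{\Lambda\Lambda'/n}$ |
| $\Xi/\sqrt n$ | Replace $w$ by $J$ and center | Mean-square error; rank one |
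| $Y^{\rm G}$ | Restore the large eigenvalues | Ordering of covariances |

## 4 Proof of Equivalence

### 4.1 Reductions and Self-Averaging

By uniform approximation, it suffices to treat countably many $\varphi\in C^1[0,\infty)$ with $\varphi'$ of compact support. Fix one and put $\Phi(Z)=\int\varphi\,d\nu_Z$. Interlacing and Mirsky's inequality give
$$|\Phi(Z)-\Phi(Z')|\le c_\varphi\min\Big\{\frac{\operatorname{rank}(Z-Z')}n,\ \frac{\|Z-Z'\|_F}{\sqrt n}\Big\}.\tag{4.1}$$

Deleting the singular values of $T$ above $L$ is a change of rank at most $\|T\|_F^2/L^2=O(n/L^2)$, and it preserves independence from the queries. We may let $L\to\infty$ after $n\to\infty$ and absorb the factor $L$ into $\varphi$. Replacing $T$ by $(TT^\top)^{1/2}$ changes none of the laws. We therefore assume
$$T\in\mathbb R^{hn\times hn},\qquad\|T\|\le1 .$$

Let $Y,Y'\in\mathbb R^{n\times hn}$ have rows $y_i,y_i'$. Apply the rank bound to the rows with $\|y_i-y_i'\|>1$ and the Frobenius bound to the others. This gives
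$$|\Phi(YT)-\Phi(Y'T)|\le2c_\varphi\Delta(Y,Y'),\qquad \Delta(Y,Y')^2=\frac1n\sum_i\min\{1,\|y_i-y_i'\|^2\}.\tag{4.2}$$
We also use Schur's bound for positive semidefinite $B$:
$$\|B^{\circ k}\|\le(\max_iB_{ii})^{k-1}\|B\|,\qquad k\ge1.\tag{4.3}$$

The next two lemmas are standard concentration estimates, proved in Appendix A.1.

**Lemma 4.1 (Keys).** *There is a deterministic $c$ such that, almost surely for all large $n$ and all $r$,*
$$\max_{j,l}|\Sigma_{r,jl}-C_{jl}|\le c\sqrt{\frac{\log n}{d_K}},\qquad \operatorname{Tr}\Sigma_r^2\le c\Big(\operatorname{Tr}C^2+\frac{n^2}{d_K}\Big),\qquad\|\Sigma_r\|\le c\|C\|\Big(1+\frac n{d_K}\Big).$$

From now on we condition on the key, value, and output weights, at a realization satisfying these bounds. In particular $\Sigma_{r,jj}\le2$. All estimates are uniform over such realizations. Summable conditional probabilities therefore give almost-sure statements by Borel–Cantelli.

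**Lemma 4.2 (Self-averaging).** *Let $G$ be a centered Gaussian $n\times hn$ matrix with bounded variances and covariance of operator norm $O(n^{3/2})$. Let $\Psi$ be a $C^1$ map of $\mathbb R^{n\times hn}$ to itself. Suppose that its derivative at $G$, as an operator for the Frobenius norm, has norm at most $cn^{-1/2}\exp(c\max|G_{ij}|)$. Then, for every fixed $s\ge1$,*
$$\|\Phi(\Psi(G)T)-\mathbb E\Phi(\Psi(G)T)\|_{L^s}\le n^{-1/4+o(1)}.$$

### 4.2 Removing the Row Normalizers

The projection $\Pi\otimes\Pi_r$ commutes with $C\otimes\Sigma_r$. Hence $S'$ is independent of $M$, and $S_r'$ has covariance $C'\otimes\Sigma'_r$. Put
$$w=n\bar A,\qquad\mathcal E_{ij}=\exp\big(\beta S'_{ij}-\tfrac12\beta^2v_{ij}\big).$$
Given $M$, the array $w$ is fixed, and $\mathcal E$ and $J+\Xi$ have the same mean $J$ and the same covariance. That covariance vanishes across heads and equals $\sum_{k\ge1}a_kC'^{\circ k}\otimes\Sigma_r'^{\circ k}$ within head $r$. The entries of both arrays have second moments at most $e^{2\beta^2}$.

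Let $i$ be an independent, uniformly random row index. For an $n\times n$ array $f$, write $\langle f\rangle=n^{-1}\sum_jf_{ij}$. Powers and exponentials inside the brackets act entrywise.

**Lemma 4.3 (Row normalizers).** *For each head, $\langle w_r^4\rangle$ is bounded in probability. If $\Lambda'=o(n)$, then $\Delta(\sqrt nA,\,w\circ\mathcal E/\sqrt n)\to0$ in probability.*

*Proof.* Fix a head and drop its index. Let $\mu_{ij}\in\{0,1\}$ indicate the unmasked positions, so that $\langle\mu\rangle\ge i/n$. Then
$$w_{ij}=\frac{\mu_{ij}e^{\beta M_{ij}+\beta^2v_{ij}/2}}{\langle\mu\, e^{\beta M+\beta^2v/2}\rangle},\qquad0\le v_{ij}\le2 .$$
Cauchy–Schwarz gives $\langle\mu\rangle^2\le\langle\mu e^{\beta M}\rangle\langle e^{-\beta M}\rangle$, so
$$\langle w^4\rangle\le e^{4\beta^2}\langle e^{4\beta M}\rangle\langle e^{-\beta M}\rangle^4(n/i)^8 .$$
Each $M_{ij}$ is centered Gaussian with variance at most 2. Every factor on the right is therefore bounded in probability.

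Row $i$ of $\sqrt nA$ is row $i$ of $w\circ\mathcal E/\sqrt n$ divided by $D_i=\langle w\circ\mathcal E\rangle$. Given $M$ and $i$, the mean of $D_i$ is one. By (4.3), its variance is
$$\frac1{n^2}\sum_{j,l}w_{ij}w_{il}\big(e^{\beta^2C'_{ii}\Sigma'_{jl}}-1\big)\le e^{2\beta^2}\frac{\Lambda'}n\langle w^2\rangle .$$
Thus $D_i\to1$ in probability. The squared norm of row $i$ of $w\circ\mathcal E/\sqrt n$ has conditional mean at most $e^{2\beta^2}\langle w^2\rangle$, so it is bounded in probability. The distance between the two rows therefore tends to zero in probability. Summing over the heads gives $\mathbb E\Delta^2\to0$. ∎

The same second-moment bound controls a change of weights. If $\tilde w$ is a function of $M$, and $\mathcal Z$ is either $\mathcal E$ or $J+\Xi$, then Jensen's inequality gives
$$\mathbb E\,\Delta\Big(\frac{w\circ\mathcal Z}{\sqrt n},\frac{\tilde w\circ\mathcal Z}{\sqrt n}\Big)^2\le\mathbb E\min\Big\{1,\ e^{2\beta^2}\sum_r\langle(w_r-\tilde w_r)^2\rangle\Big\}.\tag{4.4}$$

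### 4.3 Comparing the Moments

Write $S'_{ij}=\sqrt2\,g^\top x_{ij}$ for $i\le n$ and $j\le hn$, with $g\in\mathbb R^N$ standard Gaussian and $\|x_{ij}\|\le1$. The Gram matrix of each row $(x_{ij})_j$ has norm at most $\Lambda'$. That of each column $(x_{ij})_i$ has norm at most $\Lambda$. By (4.3), the same bounds hold for the tensor powers $x_{ij}^{\otimes s}$, $s\ge1$.

In this subsection, $w$ is any deterministic array with $|w_{ij}|\le1$, and $P$ is any $n\times n$ contraction. Put
$$B_{ij}=n^{-1/2}w_{ij}\,Pe_ie_j^\top T,\qquad Z=\sum_{i,j}\mathcal E_{ij}B_{ij},\qquad Z^{\rm G}=\sum_{i,j}(1+\Xi_{ij})B_{ij}.$$
For integers $s,t\ge0$, define the flattenings
$$\mathcal B_{s,t}=\sum_{i,j}B_{ij}\otimes x_{ij}^{\otimes s}(x_{ij}^{\otimes t})^\top .$$

**Lemma 4.4 (Mixed flattenings).** *If $s,t\ge1$, then $\|\mathcal B_{s,t}\|\le\varepsilon:=\sqrt{\Lambda\Lambda'/n}$.*

*Proof.* Contractions do not increase the norm, so we may take $P=I$ and $T=I$. Let $y=(y_i)$ and $z=(z_j)$ be unit vectors with $y_i\in(\mathbb R^N)^{\otimes s}$ and $z_j\in(\mathbb R^N)^{\otimes t}$. By Cauchy–Schwarz,
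$$|y^\top\mathcal B_{s,t}z|^2\le\frac1n\Big(\sum_i\sum_j(y_i^\top x_{ij}^{\otimes s})^2\Big)\Big(\sum_j\sum_i(z_j^\top x_{ij}^{\otimes t})^2\Big).$$
The row Gram bound makes the first bracket at most $\Lambda'$. The column Gram bound makes the second at most $\Lambda$. ∎

**Lemma 4.5 (Moment comparison).** *Suppose that $\sigma\ge\varepsilon$ and $\|\mathcal B_{0,k}\|,\|\mathcal B_{k,0}\|\le2^{k/2}\sigma$ for all $k\ge0$. Then, for every integer $q\ge1$,*
$$|\mathbb Em_q(Z)-\mathbb Em_q(Z^{\rm G})|\le he^{8\beta^2q^2}\sigma^{2q-1}\varepsilon,\qquad\mathbb Em_q(Z^{\rm G})\le h\,(8qe^{4\beta^2}\sigma^2)^q .$$

*Proof.* Write $\alpha$ for a position $(i,j)$. Let $\ell=(\ell_{uv})_{u<v}$ be a loopless multigraph on $\{1,\dots,2q\}$, with $|\ell|$ edges counted with multiplicity. Put $c(\ell)=\prod_{u<v}(2\beta^2)^{\ell_{uv}}/\ell_{uv}!$ and
$$\mathcal T(\ell)=\sum_{\alpha_1,\dots,\alpha_{2q}}\operatorname{Tr}\big(B_{\alpha_1}B_{\alpha_2}^\top\cdots B_{\alpha_{2q-1}}B_{\alpha_{2q}}^\top\big)\prod_{u<v}(x_{\alpha_u}^\top x_{\alpha_v})^{\ell_{uv}} .$$
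Since $\mathbb E\prod_u\mathcal E_{\alpha_u}=\prod_{u<v}\exp(2\beta^2x_{\alpha_u}^\top x_{\alpha_v})$, we have
$$n\,\mathbb Em_q(Z)=\sum_\ell c(\ell)\mathcal T(\ell).$$
By Wick's formula, $\mathbb E\prod_u(1+\Xi_{\alpha_u})$ is a sum over partial matchings, in which a pair $uv$ contributes $\exp(2\beta^2x_{\alpha_u}^\top x_{\alpha_v})-1$. Hence $n\,\mathbb Em_q(Z^{\rm G})$ is the same sum over $\ell$, restricted to the multigraphs in which no vertex has two distinct neighbors.

We next write $\mathcal T(\ell)$ as the trace of a product. Cut the cycle of the trace at any point and number the vertices from there. Let $s_u$ and $t_u$ count the edges from $u$ to earlier and to later vertices. Attach a copy of $\mathbb R^N$ to each edge. Let $\mathcal H_u$ be the tensor product of the copies whose edges join $\{1,\dots,u\}$ to its complement, so that $\mathcal H_0=\mathcal H_{2q}=\mathbb R$. Define
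$$O_u=\sum_\alpha B_\alpha^{(u)}\otimes x_\alpha^{\otimes s_u}(x_\alpha^{\otimes t_u})^\top\otimes\mathrm{Id},$$
where $B^{(u)}_\alpha$ is $B_\alpha$ or $B_\alpha^\top$, as it occurs in the trace.

The last two factors map $\mathcal H_u$ to $\mathcal H_{u-1}$. They contract $x_\alpha$ with the forward edges of $u$, insert $x_\alpha$ in its backward edges, and leave the edges passing over $u$ unchanged. In the product $O_1\cdots O_{2q}$, each edge $uv$ thus produces one factor $x_{\alpha_u}^\top x_{\alpha_v}$. Consequently $\mathcal T(\ell)=\operatorname{Tr}(O_1\cdots O_{2q})$, a trace in dimension $n$ or $hn$.

The norm of $O_u$ is $\|\mathcal B_{s_u,t_u}\|$ or $\|\mathcal B_{t_u,s_u}\|$. By the hypothesis and Lemma 4.4, it is at most $2^{(s_u+t_u)/2}\sigma$. Thus
$$|\mathcal T(\ell)|\le hn\,2^{|\ell|}\sigma^{2q}.\tag{4.5}$$

Suppose now that a vertex $u$ has two distinct neighbors. Cut the cycle in the arc between them that does not contain $u$. Then $s_u,t_u\ge1$, and Lemma 4.4 improves (4.5) to $hn\,2^{|\ell|}\sigma^{2q-1}\varepsilon$. Since $\sum_\ell c(\ell)2^{|\ell|}=e^{4\beta^2q(2q-1)}$, the first bound follows.

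For the second bound, there are at most $4^q(2q)^q$ partial matchings. In (4.5), summing over the multiplicity of one pair contributes at most $e^{4\beta^2}$. ∎

The hypothesis on $\mathcal B_{0,k}$ and $\mathcal B_{k,0}$ can always be met at a small cost in rank.

**Lemma 4.6 (Gaussian replacement).** *Let $\Lambda\Lambda'=o(n)$ and fix $L$. Uniformly over deterministic arrays with $|w_{ij}|\le L$,*
$$\mathbb E\Phi\big(n^{-1/2}(w\circ\mathcal E)T\big)-\mathbb E\Phi\big(n^{-1/2}(w\circ(J+\Xi))T\big)\longrightarrow0 .$$

*Proof.* After rescaling $\varphi$, we may take $L=1$. Consider any sequence of arrays, and form the flattenings with $P=I$. Each has squared Frobenius norm at most $hn$. Hence
$$R=\sum_{k\ge0}2^{-k}\mathcal B_{0,k}\mathcal B_{0,k}^\top\in\mathbb R^{n\times n},\qquad R'=\sum_{k\ge0}2^{-k}\mathcal B_{k,0}^\top\mathcal B_{k,0}\in\mathbb R^{hn\times hn}$$
have traces at most $2hn$. Fix $\sigma\ge1$. The projections $P=\mathbf 1(R\le\sigma^2)$ and $P'=\mathbf 1(R'\le\sigma^2)$ have coranks at most $2hn/\sigma^2$. With the contractions $P$ and $TP'$, Lemma 4.5 applies for all large $n$.

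Every subsequence then has a further subsequence along which all moments of $\mathbb E\nu_{Z^{\rm G}}$ converge. The $q$th limit is at most $(cq)^q$, so the limits determine a unique law. The moments of $\mathbb E\nu_Z$ have the same limits because $\varepsilon\to0$. The method of moments gives $\mathbb E\Phi(Z)-\mathbb E\Phi(Z^{\rm G})\to0$.

By (4.1), removing $P$ and $P'$ changes each term by at most $4hc_\varphi/\sigma^2$. Let $\sigma\to\infty$. ∎

### 4.4 Conclusion of the Proof

*Proof of Theorem 3.4.* Take $w=n\bar A$ again. Lemma 4.3 and (4.2) replace $\sqrt nA$ by $w\circ\mathcal E/\sqrt n$.

Put $\tilde w=\min\{w,L\}$, so that $\langle(w_r-\tilde w_r)^2\rangle\le\langle w_r^4\rangle/L^2$. By Lemma 4.3 and (4.4), the expected cost of replacing $w$ by $\tilde w$ in either model vanishes as $n\to\infty$ and then $L\to\infty$.

Now condition on $M$. Lemma 4.6 matches the expectations of $\Phi$ for the two models with weights $\tilde w$. The covariances of $S'$ and $\Xi$ have norm $O(\Lambda\Lambda')$ by (4.3), so Lemma 4.2 shows that both statistics concentrate around their expectations. ∎

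*Proof of (3.3).* Put $\kappa=n/d_{\rm eff}$ and $\kappa'=\kappa+n/d_K$. Condition (3.2) says that $\delta=(\kappa\kappa'/n)^{1/4}\to0$. Choose $\Lambda=\kappa/\delta$ and $\Lambda'=\kappa'/\delta$, so that $\Lambda\Lambda'=\delta^2n$ and Theorem 3.4 applies. By Lemma 4.1,
$$\operatorname{Tr}(C-C')\le\frac{\operatorname{Tr}C^2}\Lambda=\delta n,\qquad\operatorname{Tr}(\Sigma_r-\Sigma_r')\le\frac{\operatorname{Tr}\Sigma_r^2}{\Lambda'}=O(\delta n).$$
Since $\operatorname{Var}M_{r,ij}=\Sigma_{r,jj}-v_{r,ij}\ge0$, this gives
$$\frac1{n^2}\sum_{i,j}\operatorname{Var}M_{r,ij}=O(\delta).\tag{4.6}$$

Put $w^0_{r,ij}=\exp(\beta M_{r,ij}+\beta^2(v_{r,ij}-1)/2)$. At a uniformly random position, the exponent tends to zero in probability, by (4.6) and $\Sigma_{r,jj}=1+o(1)$. It also has bounded exponential moments. Hence $\mathbb E\langle(w^0_r-J)^2\rangle\to0$. As $w_{r,ij}=w^0_{r,ij}/\langle w^0_r\rangle$, we get $\langle(w_r-J)^2\rangle\to0$ in probability. By (4.4), we may replace $w$ by $J$. Dropping the rank-one mean then yields
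$$\mathbb E\Phi(\sqrt nAT)-\mathbb E\Phi(\Xi T/\sqrt n)\to0 .$$

The Schur product theorem gives $C^{\circ k}\otimes\Sigma_r^{\circ k}\ge C'^{\circ k}\otimes\Sigma_r'^{\circ k}$. Thus $\sqrt nY^{\rm G}$ has the law of $\Xi+\Xi''$, where $\Xi''$ is an independent centered Gaussian matrix. Its entries have variances $e^{\beta^2\Sigma_{r,jj}}-e^{\beta^2v_{r,ij}}$, so (4.6) gives
$$\mathbb E\|\Xi''\|_F^2=O(\delta n^2).\tag{4.7}$$
By (4.1), $\mathbb E\Phi(\sqrt nAT)-\mathbb E\Phi(Y^{\rm G}T)\to0$.

It remains to remove the expectations. We have
$$\|C\|\|\Sigma_r\|\le\|C\|_F\|\Sigma_r\|_F=O(n\sqrt{\kappa\kappa'})=O(n^{3/2}).$$
By (4.3), the covariance of $\sqrt nY^{\rm G}$ obeys a bound of the same order. The derivative of $S\mapsto\sqrt nA$ has norm at most $\beta\sqrt n\max A_{ij}\le\beta n^{-1/2}e^{2\beta\max|S_{ij}|}$. Lemma 4.2 therefore applies to both models, and Borel–Cantelli proves (3.3).

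For tightness, note that $\mathbb Em_1(Y^{\rm G}T)\le he^{2\beta^2}$. Apply Lemma 4.2 with a nondecreasing $\varphi$ equal to 0 on $[0,t]$ and to 1 on $[2t,\infty)$. Almost surely, $\limsup\nu_{Y^{\rm G}T}([2t,\infty))\le he^{2\beta^2}/t$. Tightness passes to the other two sequences by (3.3). ∎

## 5 Spectra and Learning

### 5.1 A Fixed-Point Equation for the Output Spectrum

Put $\Gamma_k=a_kT^\top(\bigoplus_r\Sigma_r^{\circ k})T$, with the original multiplier $T$. Given the key, value, and output weights, $Y^{\rm G}T$ is centered Gaussian with covariance $n^{-1}\sum_{k\ge1}C^{\circ k}\otimes\Gamma_k$. Its resolvent is described by a matrix Dyson equation (Appendix C.1).

**Proposition 5.1.** *Assume $C_{ii}=1$ and (3.2), and fix $\lambda>0$. The system*
$$U=\Big(\lambda I_n+\sum_{k\ge1}\frac{\operatorname{Tr}(\Gamma_k\tilde U)}n\,C^{\circ k}\Big)^{-1},\qquad\tilde U=\Big(I_{d_O}+\sum_{k\ge1}\frac{\operatorname{Tr}(C^{\circ k}U)}n\,\Gamma_k\Big)^{-1}$$
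*has a unique positive definite solution, and almost surely*
$$\int\frac{d\nu_{\operatorname{MHA}(X)}(x)}{x+\lambda}-\frac1n\operatorname{Tr}U\longrightarrow0 .$$

A ridge readout with penalty $\lambda$ therefore has $1-\lambda n^{-1}\operatorname{Tr}U+o(1)$ effective degrees of freedom per token. For $C=I_n$, the system reduces to the Marchenko–Pastur equation with population covariance $\sum_k\Gamma_k$.

### 5.2 The Error of the White-Noise Model

Let $Y^{\rm W}$ be the model in Corollary 3.2(ii). It retains the input correlations only through the scores. The second moment shows what it misses (Appendix C.2).

**Proposition 5.2.** *Let $h=1$, $T=I_n$, and $C_{ii}=1$, in the bounded regime. Almost surely,*
$$m_2(\sqrt nAP^\perp)-m_2(Y^{\rm W})=\frac2n\sum_{i\ne j}\Big[(e^{\beta^2C_{ij}}-1)^2-\beta^4C_{ij}^2\Big]+o(1).$$

If the correlations are nonnegative, each summand is at least $\beta^8C_{ij}^4/4$. In this setting, the condition $\sum_{i\ne j}C_{ij}^4=o(n)$ is thus necessary and sufficient for the white-noise model to be valid. It fails already for $C_{ij}=\rho^{|i-j|}$ with $0<\rho<1$.

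## 6 Discussion

### 6.1 Implications for Learning

The readout predictions of Hayase and Karakida (2026) are derived from a single covariance matrix. For correlated inputs, each order $k$ of the exponential has its own token covariance $C^{\circ k}$ and its own feature covariance $\Gamma_k$. Raising $\beta$ moves weight to higher orders, at which distinct tokens are less correlated. Proposition 5.1 quantifies this effect for any allocation of widths and any sharing of keys and values allowed by its hypotheses.

### 6.2 Extensions

Theorem 3.3 shows that (3.2) is sharp as a condition on $d_{\rm eff}$ and $d_K$. It does not say that every input violating (3.2) breaks the equivalence. For such inputs, Theorem 3.4 leaves the matrix $\bar A$ to be analyzed, and it gives no information when $C'=0$. Growing $h$ or $\beta$, non-Gaussian queries, and the spectral edge for correlated inputs are not treated here.

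## 7 Conclusion

Gaussian equivalence for multi-head self-attention extends to correlated inputs once the noise is colored by Hadamard powers of the Gram matrices. It holds when $d_{\rm eff}\min\{d_{\rm eff},d_K\}\gg n$ and can fail when this product is of order $n$. A conditional version holds for all tokens of bounded norm, including under a causal mask.

## References

- Bandeira, A. S., Boedihardjo, M. T., and van Handel, R. (2023). Matrix concentration inequalities and free probability. *Invent. Math.* 234. arXiv:2108.06312.
- Bandeira, A. S., Lucca, K., Nizić-Nikolac, P., and van Handel, R. (2025). Matrix chaos inequalities and chaos of combinatorial type. arXiv:2412.18468.
- Banna, M., Dabo, I.-M., and Merlevède, F. (2026). Spectral universality for matrices with non-linear correlated entries. arXiv:2609.39793.
- Banna, M., Merlevède, F., and Peligrad, M. (2015). On the limiting spectral distribution for a large class of symmetric random matrices with correlated entries. *Stochastic Process. Appl.* 125.
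- Chouard, C. (2023). Deterministic equivalent of the conjugate kernel matrix associated to artificial neural networks. arXiv:2306.05850.
- Dao, T., et al. (2022). Monarch: expressive structured matrices for efficient and accurate training. *ICML*.
- Fan, Z., Ma, R., Paquette, E., and Wang, Z. (2026). Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.
- Haagerup, U., and Pisier, G. (1993). Bounded linear operators between C\*-algebras. *Duke Math. J.* 71.
- Haagerup, U., and Thorbjørnsen, S. (2005). A new application of random matrices: $\operatorname{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Ann. of Math.* 162.
- Hayase, T., Collins, B., and Karakida, R. (2026). Gaussian equivalence for self-attention: asymptotic spectral analysis of attention matrix. *AISTATS*. arXiv:2510.06685.
- Hayase, T., and Karakida, R. (2026). Gaussian equivalence for multi-head self-attention. arXiv:2610.10033.
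- Helton, J. W., Rashidi Far, R., and Speicher, R. (2007). Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. *Int. Math. Res. Not.*
- Jerschow, A. (2026). Bulk-edge sticking beyond the Perron mode in Gaussian softmax attention. arXiv:2609.23949.
- Liao, Z., et al. (2025). A random matrix analysis of in-context memorization for nonlinear attention. Preprint.
- Louart, C., Liao, Z., and Couillet, R. (2018). A random matrix approach to neural networks. *Ann. Appl. Probab.* 28.
- Mingo, J. A., and Speicher, R. (2012). Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.* 262.
- Nait Saada, T., Naderi, A., and Tanner, J. (2025). Mind the gap: a spectral analysis of rank collapse and signal propagation in attention layers. *ICML*.
- Nualart, D., and Peccati, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.* 33.
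- Péché, S. (2019). A note on the Pennington–Worah distribution. *Electron. Commun. Probab.* 24.
- Pennington, J., and Worah, P. (2017). Nonlinear random matrix theory for deep learning. *NeurIPS*.
- Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- Powers, R. T., and Størmer, E. (1970). Free states of the canonical anticommutation relations. *Comm. Math. Phys.* 16.
- Vaswani, A., et al. (2017). Attention is all you need. *NeurIPS*.
- Wen, G. G., Hu, H., Lu, Y. M., Fan, Z., and Misiakiewicz, T. (2025). When does Gaussian equivalence fail and how to fix it: non-universal behavior of random features with quadratic scaling. arXiv:2512.03325.

## Appendix A: Remaining Steps of the Equivalence Proof

### A.1 Concentration Estimates

*Proof of Lemma 4.1.* Each $K_r$ has the law of $C^{1/2}G$, with $G$ standard Gaussian of size $n\times d_K$. The entry $\Sigma_{r,jl}$ is an average of $d_K$ independent, uniformly subexponential variables of mean $C_{jl}$. Bernstein's inequality and a union bound give the first estimate with summable failure probabilities.

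Wick's formula gives $\mathbb E\operatorname{Tr}\Sigma_r^2=(1+d_K^{-1})\operatorname{Tr}C^2+(\operatorname{Tr}C)^2/d_K$. The quantity $(\operatorname{Tr}\Sigma_r^2)^{1/4}$ is the Schatten 4-norm of $C^{1/2}G/\sqrt{d_K}$. It is Lipschitz in $G$ with constant $(\operatorname{Tr}C^2)^{1/4}/\sqrt{d_K}$. It therefore exceeds its mean by $(\operatorname{Tr}C^2)^{1/4}$ with probability at most $e^{-d_K/2}$, which is summable.

The third estimate follows from $\|G\|\le2(\sqrt n+\sqrt{d_K})$, which fails with probability at most $e^{-n/2}$. ∎

*Proof of Lemma 4.2.* For a standard Gaussian vector $g$ and a $C^1$ function $f$, the Maurey–Pisier inequality (Pisier, 1986) states that
$$\|f(g)-\mathbb Ef(g)\|_{L^s}\le c_s\big\|\,\|\nabla f(g)\|\,\big\|_{L^s}.\tag{A.1}$$
Write $G$ as a linear image of $g$ under a map of norm $O(n^{3/4})$. By (4.1) and the chain rule, the gradient of $\Phi(\Psi(G)T)$ in $g$ has norm $O(n^{-1/4}e^{c\max|G_{ij}|})$. For fixed $b>0$ and every fixed $t\ge1$,
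$$\big(\mathbb Ee^{b\max|G_{ij}|}\big)^t\le\sum_{i,j}\mathbb Ee^{bt|G_{ij}|}=O(n^2).$$
Thus $\mathbb Ee^{b\max|G_{ij}|}\le n^{o(1)}$, which proves the lemma. ∎

### A.2 Moments and the Leading Singular Value

Assume (2.1). Almost surely, the truncation of $T$ in Section 4.1 is inactive for some integer $L$, so we may still take $\|T\|\le1$. By Lemma 4.1 we can choose constants $\Lambda,\Lambda'$ with $\Pi=\Pi_r=I$. Then $M=0$ and $\Xi=\sqrt nY^{\rm G}$. The weights $w_{ij}=w_j=1+O(\sqrt{\log n/n})$ do not depend on $i$. Put
$$Y=n^{-1/2}(w\circ\mathcal E)P_\oplus^\perp,\qquad Y'=n^{-1/2}(w\circ(J+\Xi))P_\oplus^\perp .$$

**Expectations.** Apply Section 4.3 with the weights $w/2$, with $P=I$, and with the multiplier $P_\oplus^\perp T$. Let $k\ge1$. Before the multiplier is applied, $\mathcal B_{0,k}\mathcal B_{0,k}^\top$ is $1/n$ times a sum of $hn$ weighted column Gram matrices. Hence $\|\mathcal B_{0,k}\|^2\le h\Lambda$, and similarly $\|\mathcal B_{k,0}\|^2\le\Lambda'$. For $k=0$, the identity $wP^\perp_\oplus=(w-J)P^\perp_\oplus$ gives $\|\mathcal B_{0,0}\|=O(\sqrt{\log n})$.

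Lemma 4.5 thus holds with $\sigma=O(\sqrt{\log n})$ and $\varepsilon=O(n^{-1/2})$, and
$$|\mathbb Em_q(YT)-\mathbb Em_q(Y'T)|\le n^{-1/2+o(1)}.$$
For $T=I$, the lemma also gives $\mathbb E\|Y\|^{2q}+\mathbb E\|Y'\|^{2q}\le n^{1+o(1)}$ for every $q$. Both norms are therefore at most $n^{o(1)}$, in every $L^s$ and almost surely.

**Fluctuations.** The gradient of $m_q$ at $Z$ has Frobenius norm at most $2q\|Z\|^{2q-1}/\sqrt n$. The covariances of $S$ and $\Xi$ have bounded norm. By (A.1) and Hölder's inequality, $m_q(YT)$ and $m_q(Y'T)$ lie within $n^{-1+o(1)}$ of their means, in every $L^s$ and almost surely.

**Normalizers.** The normalizer $D_{r,i}$ of Lemma 4.3 has mean one and a gradient of norm $O(n^{-1/2}e^{\beta\max|S_{ij}|})$. By (A.1) with large $s$ and a union bound, $\max_{r,i}|D_{r,i}-1|\le n^{-1/2+o(1)}$ almost surely. Since $\sqrt nA_rP^\perp=\operatorname{diag}(D_{r,i})^{-1}Y_r$,
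$$\|\operatorname{MHA}^\perp(X)-YT\|\le n^{-1/2+o(1)}.\tag{A.2}$$

**The Gaussian side.** Given the keys, $S_r$ has the law of $C^{1/2}W\Sigma_r^{1/2}$, with $W$ standard Gaussian. The triangle inequality and (4.3) give $\mathbb E\|Y^{\rm G}\|=O(1)$. Gaussian concentration then gives $\|Y^{\rm G}\|=O(1)$ in every $L^s$ and almost surely. The matrix $Y'-Y^{\rm G}\operatorname{diag}(w_j)$ has rank at most $h+1$, and $\|\operatorname{diag}(w_j)-I\|\le n^{-1/2+o(1)}$.

For matrices of norm at most $R$,
$$|m_q(Z)-m_q(Z')|\le\min\big\{2qR^{2q-1}\|Z-Z'\|,\ R^{2q}\operatorname{rank}(Z-Z')/n\big\}.$$
Combining the four steps proves (3.4).

By (A.2), $\|\operatorname{MHA}^\perp(X)\|\le n^{o(1)}$. This proves (3.5), because $\operatorname{MHA}(X)-\operatorname{MHA}^\perp(X)=n^{-1}\mathbf 1_n\mathbf 1_n^\top[V_1,\dots,V_h]W^O$. ∎

### A.3 Simplifying the Noise

*Proof of Corollary 3.2.* Put $\eta=\max_{r,j,l}|\Sigma_{r,jl}-C_{jl}|$. For $k\ge2$ and $\eta\le1$, the mean value theorem gives
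$$\|\Sigma_r^{\circ k}-C^{\circ k}\|_F\le k2^k\eta\,(\|C\|_F+n\eta).\tag{A.3}$$
Here $\eta=o(n^{-1/4})$ by Lemma 4.1, and $\|C\|_F=O(n^{3/4})$. The right side is thus $k2^k\,o(\sqrt n)$.

For positive semidefinite $n\times n$ matrices, the inequality of Powers and Størmer (1970) gives
$$\|B^{1/2}-B'^{1/2}\|_F^2\le\operatorname{Tr}|B-B'|\le\sqrt n\|B-B'\|_F .$$
Also, $\mathbb E\|BWB'\|_F^2=\|B\|_F^2\|B'\|_F^2$. Using the same $W_{r,k}$ in both models, change (i) therefore has expected squared Frobenius norm $o(n)$. Under the condition in (ii), $\|C^{\circ k}-I\|_F=o(\sqrt n)$ uniformly in $k\ge2$, and the same estimate replaces each $C^{\circ k}$ in the noise by $I$. The resulting variance is $\sum_{k\ge2}a_k=e^{\beta^2}-1-\beta^2$.

Now (4.1) matches the expectations of $\Phi$, and Lemma 4.2 gives almost-sure equivalence. In the bounded regime all three Gaussian models have bounded norm, as in Appendix A.2. Equivalence then implies convergence of the moment differences to zero. ∎

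## Appendix B: Failure at the Threshold

We prove Theorem 3.3. For clustered tokens, a fixed share of the variance of the attention matrix lies in a component of small rank. The Gaussian model spreads that variance over its bulk.

### B.1 Clustered Inputs

Fix $\rho\in(0,1/2]$. Divide the tokens into $N$ clusters whose sizes differ by at most one, with $N\to\infty$ and $N=o(n)$. Let $c(i)$ be the cluster of token $i$. Take $d=N+n$, and let row $i$ of $X$ be $\sqrt d\,(\sqrt\rho\,e_{c(i)}+\sqrt{1-\rho}\,e_{N+i})$. Then $d_{\rm eff}\sim N/\rho^2$, and the queries and keys are
$$q_i=\sqrt\rho\,u_{c(i)}+\sqrt{1-\rho}\,z_i,\qquad k_j=\sqrt\rho\,u'_{c(j)}+\sqrt{1-\rho}\,z'_j .$$
All the vectors $u,z,u',z'$ are independent standard Gaussians in $\mathbb R^{d_K}$.

We condition on $u'$ and $z'$. By Bernstein's inequality, their inner products divided by $d_K$ are uniformly within $O(\sqrt{\log n/d_K})$ of their means, almost surely.

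Put $\Gamma=\sum_{k\ge1}a_k\Sigma^{\circ k}$, fix $\sigma^2\ge2e^{2\beta^2}$, and let $T=\mathbf 1(\Gamma\le\sigma^2)$. Since $\operatorname{Tr}\Gamma\le ne^{2\beta^2}$, we have $\operatorname{Tr}T\ge n/2$. This multiplier is realized by $V=\sqrt nT$ and $W^O=I_n$. These are admissible because $X$ has full row rank and $T$ depends only on the keys.

Use Section 4.2 with $\Pi=\Pi_1=I$, so that $\mathcal E_{ij}=\exp(\beta S_{ij}-\beta^2\Sigma_{jj}/2)$. Lemma 4.1 gives $\|\Sigma\|\le\|\Sigma\|_F=o(n)$ and $w_{ij}=1+o(1)$ uniformly. By Lemma 4.3 and (4.4),
$$\mathbb E\Phi(\operatorname{MHA}(X))=\mathbb E\Phi(\mathcal ET/\sqrt n)+o(1).\tag{B.1}$$

### B.2 A Criterion for Failure

Let $P$ project onto the vectors that sum to zero on each cluster. It has corank $N$, and $PJ=0$ and $PC^{\circ k}P=(1-\rho^k)P$. Hence $P\mathcal ET/\sqrt n$ and $PY^{\rm G}T$ are centered, with the common covariance $P\otimes\Gamma'/n$, where
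$$\Gamma'=\sum_{k\ge1}a_k(1-\rho^k)T\Sigma^{\circ k}T\le\sigma^2I .$$
Let $\bar m$ be their common expected first moment.

Choose a compactly supported $C^1$ function with $0\le\varphi(x)\le x$ everywhere and $\varphi(x)=x$ on $[0,9\sigma^2]$. The matrix $PY^{\rm G}T$ has the law of $PW\Gamma'^{1/2}/\sqrt n$, whose norm is at most $\sigma\|W\|/\sqrt n$. Since $\mathbb E[\|W\|^2;\|W\|>3\sqrt n]\to0$, (4.1) gives
$$\mathbb E\Phi(Y^{\rm G}T)=\bar m+o(1).\tag{B.2}$$

Suppose that a random matrix $L$ and a matrix $\Theta$ depending on $u',z'$ satisfy
$$\mathbb EL_{ij}^2=1+o(1)\ \text{uniformly},\qquad\mathbb E[\mathcal E_{ij}L_{i'l}]=\mathbf 1_{\{i=i'\}}\Theta_{jl},\qquad\operatorname{Tr}(T\Theta)\ge(t-o(1))n\tag{B.3}$$
for a constant $t>0$. The expected Frobenius inner product of $P\mathcal ET$ and $L$ is $\operatorname{Tr}P\cdot\operatorname{Tr}(T\Theta)$. Expanding the square gives
$$\mathbb E\,m_1\big((P\mathcal ET-tL)/\sqrt n\big)\le\bar m-t^2+o(1).$$
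Suppose also that
$$\operatorname{rank}L\le\theta n,\qquad\theta=t^2/(2c_\varphi).\tag{B.4}$$
Then $\varphi(x)\le x$ and (4.1) give $\mathbb E\Phi(\mathcal ET/\sqrt n)\le\bar m-t^2/2+o(1)$. Together with (B.1) and (B.2), this is the required gap. Since $\Phi$ is bounded, it is enough that the errors in (B.3) vanish in probability over $u',z'$.

We construct $L$ with a constant $t$ that does not depend on $N$, and then choose $N$ to meet (B.4). To compute $\Theta$, view $\mathcal E_{ij}$ as a probability density. Under it, the vectors $u,z$ remain independent Gaussians with identity covariance. The only nonzero means are $\beta\sqrt\rho\,k_j/\sqrt{d_K}$ for $u_{c(i)}$ and $\beta\sqrt{1-\rho}\,k_j/\sqrt{d_K}$ for $z_i$.

### B.3 Wide Heads

In case (a), let $N\asymp\sqrt n$ and
$$L_{ij}=d_K^{-1}\,(u_{c(i)}^\top z_j')\,(z_i^\top u'_{c(j)}).$$
Each of the $N^2$ cluster blocks of $L$ has rank at most one, as in a Monarch matrix (Dao et al., 2022). Hence $\operatorname{rank}L\le N^2$. The first two conditions of (B.3) hold with
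$$\Theta_{jl}=\beta^2\sqrt{\rho(1-\rho)}\ \frac{k_j^\top z'_l}{d_K}\,\frac{k_j^\top u'_{c(l)}}{d_K}.$$
Averaged over the keys, an entry of $\Theta-\beta^2\rho(1-\rho)I$ has second moment $O(d_K^{-1})$ if $c(j)=c(l)$, and $O(d_K^{-2})$ otherwise. The expected squared Frobenius norm of this matrix is thus
$$O\Big(\frac{n^2}{Nd_K}+\frac{n^2}{d_K^2}\Big)=o(n).$$
Since $\|T\|_F\le\sqrt n$ and $\operatorname{Tr}T\ge n/2$, the third condition holds with $t=\beta^2\rho(1-\rho)/2$.

Take $N=\lfloor\sqrt{\theta n}\rfloor$. Then (B.4) holds and $d_{\rm eff}/\sqrt n\to\sqrt\theta/\rho^2$. This limit diverges as $\rho\downarrow0$, because $\varphi$ does not depend on $\rho$.

Suppose that $d_K\asymp n$. By (A.3), $\Gamma$ is within $o(\sqrt n)$ of $\beta^2\Sigma+\sum_{k\ge2}a_kC^{\circ k}$ in Frobenius norm. The compression of the latter matrix by $P$ has norm bounded independently of $N$ and $\rho$, since $P$ removes $u'$ from the keys. For a large enough constant $\sigma$, the projection $T$ therefore has corank $o(n)$. By (4.1), it can be replaced by $I_n$.

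### B.4 Narrow Heads

In case (b), put
$$L_{ij}=e^{-1/2}\,\frac{z_i^\top k_j}{\sqrt{d_K}}\exp\Big(\frac{u_{c(i)}^\top k_j}{\sqrt{d_K}}-\frac{\Sigma_{jj}}2\Big).$$
Within a cluster, the rows are images of the $z_i$ under one linear map, so $\operatorname{rank}L\le Nd_K$. The first two conditions of (B.3) hold with
$$\Theta=e^{-1/2}\beta\sqrt{1-\rho}\ \sum_{p\ge1}\frac{(\beta\sqrt\rho)^{p-1}}{(p-1)!}\,\Sigma^{\circ p}.$$
Every term is positive semidefinite, so it suffices to bound one of them from below.

Fix an integer $p>2/\alpha$. Let $\mathbf K$ and $\mathbf Z$ have rows $(k_j/\sqrt{d_K})^{\otimes p}$ and $(z'_j/\sqrt{d_K})^{\otimes p}$. The off-diagonal entries of $\mathbf K\mathbf Z^\top$ and $\mathbf Z\mathbf Z^\top$ are $O((\log n/d_K)^{p/2})=o(1/n)$. In operator norm, these matrices are therefore within $o(1)$ of $(1-\rho)^{p/2}I$ and $I$, respectively. Hence
$$\Sigma^{\circ p}=\mathbf K\mathbf K^\top\ge\|\mathbf Z\|^{-2}\,\mathbf K\mathbf Z^\top\mathbf Z\mathbf K^\top\ge\big((1-\rho)^p-o(1)\big)I .$$
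The third condition of (B.3) follows, with $t>0$ depending only on $\alpha,\beta,\rho$.

Take $N=\lfloor\theta n/d_K\rfloor$. Then (B.4) holds and $d_{\rm eff}\asymp n/d_K$, so $d_{\rm eff}\min\{d_{\rm eff},d_K\}\asymp n$. This completes the proof of Theorem 3.3. ∎

## Appendix C: Spectra of the Gaussian Model

### C.1 Proof of Proposition 5.1

Let $Z$ be a centered Gaussian matrix with $n$ rows. Write its self-adjoint dilation as
$$H=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}=\sum_ig_iH_i,$$
with independent standard Gaussians $g_i$. Put $H_{\rm free}=\sum_iH_i\otimes s_i$, where $(s_i)$ is a free semicircular family with trace $\tau$. For $\operatorname{Im}z>0$, let $G(z)=(\mathrm{id}\otimes\tau)(z-H_{\rm free})^{-1}$. We use two known facts.

- The matrix $G(z)$ solves $G^{-1}=z-\mathbb E[HGH]$ (Haagerup and Thorbjørnsen, 2005). It is the only solution with negative definite imaginary part (Helton et al., 2007, Theorem 2.1).
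- By Bandeira et al. (2023, Theorem 2.8),
$$\|\mathbb E(z-H)^{-1}-G(z)\|\le\|\operatorname{Cov}H\|\,\|\mathbb EH^2\|\,(\operatorname{Im}z)^{-5}.\tag{C.1}$$

Take $Z=Y^{\rm G}T$ and $z=i\sqrt\lambda$. By the symmetry $s_i\mapsto-s_i$,
$$G(z)=-i\sqrt\lambda\,(\mathrm{id}\otimes\tau)(\lambda+H_{\rm free}^2)^{-1}.$$
This has the form $-i\operatorname{diag}(\sqrt\lambda\,U,\ \tilde U/\sqrt\lambda)$ with $U,\tilde U>0$. For matrices of this form, the equation for $G$ is the system in the proposition. This proves existence and uniqueness.

The upper left block of $(z-H)^{-1}$ is $-i\sqrt\lambda(\lambda+ZZ^\top)^{-1}$. We must therefore compare the normalized traces of the upper left blocks for $H$ and $H_{\rm free}$. By the resolvent identity, a self-adjoint perturbation $E$ changes such a trace by at most
$$\min\Big\{\frac{2\operatorname{rank}E}{n\sqrt\lambda},\ \frac{\|E\|_F}{\lambda\sqrt n}\Big\}.$$
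The same bound holds in the free model, with the rank and the Frobenius norm defined through $\operatorname{Tr}\otimes\tau$.

We make three changes in both models.

1. Delete the singular values of $T$ above $L$. This has rank $O(n/L^2)$.
2. Drop the independent summand $\Xi''$ of (4.7). This has mean squared Frobenius norm $O(L^2\delta n)$, and the squared norm in the free model is the same.
3. Compress the resulting matrix $Z$ by $\mathbf 1(\mathbb EZZ^\top\le\sigma^2)$ on the left and by $\mathbf 1(\mathbb EZ^\top Z\le\sigma^2)$ on the right. This has rank $O(L^2n/\sigma^2)$.

Afterwards, $\|\mathbb EH^2\|\le\sigma^2$ and $\|\operatorname{Cov}H\|=O(L^2\Lambda\Lambda'/n)\to0$, so the right side of (C.1) vanishes. Let $n$, $\sigma$, and $L$ tend to infinity in this order. This proves the claim for the conditional expectation of $\int(x+\lambda)^{-1}d\nu_{Y^{\rm G}T}$. The self-averaging in Section 4.4 and (3.3) complete the proof. ∎

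### C.2 Proof of Proposition 5.2

By (3.4), we may replace $\sqrt nAP^\perp$ by $Y^{\rm G}$. The fluctuation estimate of Appendix A.2 applies to $Y^{\rm G}$ and $Y^{\rm W}$, so it suffices to compare expectations given the keys. For either model $Y$, Wick's formula gives
$$\mathbb E\operatorname{Tr}(YY^\top)^2=\|\mathbb EYY^\top\|_F^2+\|\mathbb EY^\top Y\|_F^2+O(1).$$
The last term is the crossing pairing, which is bounded by $\|\operatorname{Cov}Y\|_F^2=O(1)$.

Put $B=\sum_{k\ge1}a_kC^{\circ k}$ and $B_0=\beta^2C+(e^{\beta^2}-1-\beta^2)I$. By Lemma 4.1 and (A.3), the two expected Gram matrices of $Y^{\rm G}$ are $B$ and $B+\beta^2(\Sigma-C)$, up to $o(\sqrt n)$ in Frobenius norm. For $Y^{\rm W}$, the same holds with $B_0$ in place of $B$. The difference of the expected second moments is therefore
$$\frac2n\big(\|B\|_F^2-\|B_0\|_F^2\big)+\frac{2\beta^2}n\operatorname{Tr}[(B-B_0)(\Sigma-C)]+o(1).$$
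Over the keys, the last trace has mean zero and variance $2d_K^{-1}\operatorname{Tr}[((B-B_0)C)^2]=O(1)$. It is $o(n)$ almost surely, by Chebyshev's inequality and Borel–Cantelli. Finally, $B$ and $B_0$ have the same diagonal, and their off-diagonal entries are $e^{\beta^2C_{ij}}-1$ and $\beta^2C_{ij}$. ∎
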